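# The exact shift for convergence of a perturbed spectral gradient method without line search or projection in smooth convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral projected gradient method of Yu and Gan shifts the Barzilai–Borwein curvature estimate by $r>0$ and allows a relative perturbation of size $\eta<1$ in the search direction. It is safeguarded by a line search and a hyperplane projection. We determine exactly when both safeguards can be removed. For convex functions on $\mathbb R^n$ with an $L$-Lipschitz gradient and a minimizer, the critical shift is

$$r_*=\frac{(1+\eta)^2}{3+\eta}\,L .$$

If $r>r_*$, the function values converge to the minimum for all admissible perturbations. The iterates then converge if $\eta=0$, and for every $\eta$ they converge R-linearly if a local error bound holds near one of their accumulation points. If $r=r_*$, the values stay bounded, but the iterates can cycle. If $r<r_*$, the iterates can tend to infinity geometrically in sufficiently high dimension. For exact gradients the threshold is $L/3$, whereas the descent argument needs $r>L/2$.

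*Keywords:* Convex optimization, spectral gradient method, relative error, local error bound, R-linear convergence.

*2020 MSC:* 65K05, 90C25, 90C30.

## 1. Introduction

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

for a convex function $f$ whose gradient is Lipschitz continuous with constant $L$. The solutions need not be isolated.

Write $g_k=\nabla f(x_k)$ and $d_k=x_{k+1}-x_k$. The quotient

$$\lambda_k=\frac{\langle g_{k+1}-g_k,d_k\rangle}{\|d_k\|^2}\in[0,L] \tag{1.2}$$

measures the curvature of $f$ along the last step. Barzilai and Borwein [2] proposed $1/\lambda_k$ as the next step size. On strictly convex quadratics their method converges [13], and it does so R-linearly [4]. On other functions it may fail: Burdakov, Dai and Huang [3] found a strongly convex function of one variable on which it cycles. It is therefore usually combined with a nonmonotone line search [14], a bound on the step length [3], or an adaptive safeguard on the step size [12, 20].

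Zhang and Zhou [19], working with monotone equations, used the shifted step size $\theta_{k+1}=1/(\lambda_k+r)$ together with the line search and hyperplane projection of Solodov and Svaiter [15]. Yu and Gan [18] applied this scheme to (1.1) with the perturbed direction

$$-\theta_kg_k+e_k,\qquad \|e_k\|\le\eta\theta_k\|g_k\|. \tag{1.3}$$

They proved global convergence, and R-linear convergence under a local error bound. Their rate analysis assumes $r\ge(L+\sigma)(1+\eta)$, where $\sigma$ is the line search parameter, and they asked how this restriction could be weakened.

The shift is itself a safeguard, and unlike the other two it costs no gradient evaluations. This suggests a different question: *how large must $r$ be for the line search and the projection to become unnecessary?*

The existing theory gives the sufficient condition $r>(1+\eta)L/2$. Under it, the step sizes lie below $2/((1+\eta)L)$, in the range where relatively inexact gradient steps decrease $f$. Vernimmen and Glineur [17] give a worst-case analysis of that range. No argument that uses only the bounds $1/(L+r)\le\theta_k\le1/r$ can go lower, as constant steps on $f(x)=Lx^2/2$ show.

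We prove that the exact threshold is

$$r_*=\frac{(1+\eta)^2}{3+\eta}\,L<\frac{1+\eta}{2}\,L .$$

More precisely, suppose that (1.1) has a solution. For every $\eta\in[0,1)$, the iteration that always takes the step (1.3) has the following properties.

- If $r>r_*$, then $f(x_k)\to\min f$ in every dimension. The sequence $\{x_k\}$ converges if $\eta=0$. For any $\eta$, it converges R-linearly if a local error bound holds near one of its accumulation points.
- If $r=r_*$, then $\{f(x_k)\}$ is bounded, but the iterates can cycle, even for $n=1$.
- If $r<r_*$, then for large $n$ both $\|x_k\|$ and $f(x_k)$ can grow geometrically, even under a global error bound.

For $r_*<r<(1+\eta)L/2$, a single step can increase $f$. We show that a large overshoot is always repaired by the following spectral step. The proof adds up smooth convex interpolation inequalities across several iterations. This device comes from performance estimation [5, 16] and from the analysis of long step schedules [1, 6]. In those works the step sizes are fixed in advance, while here they depend on the gradients and on the perturbations.

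Section 2 states the algorithm and proves global convergence. Section 3 gives the R-linear rate. Section 4 contains the examples that establish sharpness, and Section 5 concludes.

## 2. Algorithm and global convergence

Deleting the line search and the projection from the method of [18] leaves the following iteration.

**Algorithm 2.1.**

Step 0: Take $x_1\in\mathbb R^n$, $\theta_1>0$, $r>0$ and $\eta\in[0,1)$. Let $k=1$.

Step 1: Terminate if $g_k=0$.

Step 2: For an arbitrary $e_k$ with $\|e_k\|\le\eta\theta_k\|g_k\|$, let

$$d_k=-\theta_kg_k+e_k,\qquad x_{k+1}=x_k+d_k .$$

Step 3: Let $\theta_{k+1}=1/(\lambda_k+r)$, with $\lambda_k$ given by (1.2). Increase $k$ by one and return to Step 1.

*Remark 2.2.* Each iteration uses one gradient and no function values. Step 3 is the rule of [18, 19], written there as $\langle s_k,s_k\rangle/\langle s_k,y_k\rangle$ with $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k+rs_k$. The perturbations may be chosen adversarially.

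**Assumptions**

(A1) The function $f$ is convex and its set $S$ of minimizers is nonempty. We write $f_*=\min f$.

(A2) The gradient of $f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L>0$.

Under these assumptions, for all $x,y\in\mathbb R^n$,

$$f(y)\le f(x)+\langle\nabla f(y),y-x\rangle-\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2 ; \tag{2.1}$$

see [11, Theorem 2.1.5]. In particular, $\|\nabla f(x)\|^2\le2L(f(x)-f_*)$. If the algorithm terminates, it has found a solution, so we consider only infinite sequences.

In Sections 2 and 3 we assume $r\ge r_*$. Dividing $f$ and $r$ by a positive constant, and multiplying every $\theta_k$ by the same constant, leaves the iterates unchanged. In the proofs we may therefore assume that

$$r=\frac{(1+\eta)^2}{3+\eta},\qquad L\le1, \tag{2.2}$$

where $L<1$ exactly when $r>r_*$. Put

$$\omega=\frac{1-\eta}{1+\eta}\in(0,1],\qquad a=1+\omega,\qquad T=2+\omega,\qquad P=3+\omega,\qquad W=\frac{P\omega}{2T}.$$

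These constants satisfy

$$a+P=2T,\qquad \frac43\le\frac PT\le\frac32,\qquad 0<W\le\min\Big\{\frac23,\frac{3\omega}4\Big\}.$$

Let $\tau_k=(1+\eta)\theta_k$. Since $1+\eta=2/a$ and $r=(1+\eta)/T$, Step 3 becomes

$$\frac1{\tau_{k+1}}=\frac{a\lambda_k}2+\frac1T . \tag{2.3}$$

As $0\le\lambda_k\le1$ and $a/2+1/T\le4/3$, we have

$$\frac34\le\tau_k\le T\qquad(k\ge2). \tag{2.4}$$

Our merit function is

$$\Phi_k=f(x_k)-f_*+\frac W2\|g_k\|^2 .$$

It satisfies

$$\tfrac12\|g_k\|^2\le f(x_k)-f_*\le\Phi_k\le2(f(x_k)-f_*). \tag{2.5}$$

In the next three lemmas, (A1), (A2) and (2.2) hold and $k\ge2$ is fixed. The first lemma introduces coordinates adapted to the step actually taken.

**Lemma 2.3.** *Let $u=-d_k/\|d_k\|$ and $\gamma=\langle g_k,u\rangle$. Then $\gamma\ge\sqrt{1-\eta^2}\,\|g_k\|$. If we write*

$$d_k=-\gamma t\,u,\qquad g_k=\gamma(u+\alpha),\qquad g_{k+1}=\gamma(-m\,u+\beta), \tag{2.6}$$

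*with $t,m\in\mathbb R$ and $\alpha,\beta\perp u$, then*

$$\|\alpha\|^2\le\frac{(1-\omega)^2}{4\omega},\qquad W\le t\le T,\qquad \lambda_k=\frac{1+m}t\in[0,1].$$

*Proof.* Squaring the inequality $\|d_k+\theta_kg_k\|\le\eta\theta_k\|g_k\|$ gives

$$\|d_k\|^2-2\theta_k\gamma\|d_k\|+(1-\eta^2)\theta_k^2\|g_k\|^2\le0. \tag{2.7}$$

Hence $\gamma>0$ and $\gamma^2\ge(1-\eta^2)\|g_k\|^2$. It follows that

$$\|\alpha\|^2\le\frac{\eta^2}{1-\eta^2}=\frac{(1-\omega)^2}{4\omega}.$$

Using $\|g_k\|\ge\gamma$ in (2.7), we obtain $(1-\eta)\theta_k\le t\le(1+\eta)\theta_k$, that is, $\omega\tau_k\le t\le\tau_k$. Now (2.4) gives $W\le3\omega/4\le t\le T$. The formula for $\lambda_k$ follows from (1.2) and (2.6). □

The number $m$ measures the overshoot: it is positive exactly when $f$ has positive slope along $d_k$ at the new point. A small overshoot does no harm.

**Lemma 2.4.** *If $m\le1/4$, then $\Phi_{k+1}\le\Phi_k-\frac13W\gamma^2$.*

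*Proof.* Put $v=\beta-\alpha$. By (2.1), (2.6) and $L\le1$,

$$\frac{\Phi_{k+1}-\Phi_k}{\gamma^2}\le\Big[mt-\frac{(1+m)^2}2+\frac W2(m^2-1)\Big]+\Big[W\langle\alpha,v\rangle-\frac{1-W}2\|v\|^2\Big].$$

Since $W<\omega$, the second bracket is at most

$$\frac{W^2\|\alpha\|^2}{2(1-W)}\le\frac W8\cdot\frac W\omega\cdot\frac{(1-\omega)^2}{1-W}\le\frac W8 .$$

Lemma 2.3 gives $m\ge-1$. If $m\le0$, then $mt\le mW$, so the first bracket is at most $W(m+m^2/2-1/2)\le-W/2$. If $0\le m\le1/4$, then $mt\le3m\le(1+m)^2/2$, so the first bracket is at most $-15W/32$. In both cases the sum is at most $-11W/32\le-W/3$. □

After a larger overshoot, the merit function may increase. The next lemma, which is the main estimate, shows that the following step recovers the loss.

**Lemma 2.5.** *If $m>1/4$, then $\Phi_{k+2}\le\Phi_k-\frac13\big(\frac1L-1\big)\gamma^2$.*

*Proof.* Write $g=g_k$, $g'=g_{k+1}$, $g''=g_{k+2}$, $\lambda=\lambda_k$ and $\tau=\tau_{k+1}$.

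*(a) The second step.* From (2.3) and $T\lambda\ge1+m\ge5/4$ we get $T/\tau\ge1+5a/8$. Moreover,

$$P(8+5a)-8T^2=(1-\omega)(7+3\omega)\ge0 .$$

Hence $T\tau\le P$. By (2.4), also $2T\tau\ge3T/2\ge P$. Therefore

$$\chi:=\omega(2T\tau-P)\in[0,P\omega]. \tag{2.8}$$

Since $\|g'\|\|g''\|\le\langle g',g''\rangle+\frac12\|g''-g'\|^2$, Step 2 gives

$$\langle g'',d_{k+1}\rangle\le-(1-\eta)\theta_{k+1}\langle g',g''\rangle+\frac{\eta\theta_{k+1}}2\|g''-g'\|^2 .$$

Here $(1-\eta)\theta_{k+1}=\omega\tau$ and $\eta\theta_{k+1}=(1-\omega)\tau/2$. Using $T\tau\le P$, we conclude that

$$2T\langle g'',d_{k+1}\rangle\le-2T\omega\tau\langle g',g''\rangle+\frac{P(1-\omega)}2\|g''-g'\|^2 . \tag{2.9}$$

*(b) A combination of three inequalities.* Apply (2.1) with $(x,y)$ equal to $(x_k,x_{k+1})$, $(x_{k+1},x_{k+2})$ and $(x_k,x_{k+2})$. Add the results with weights $P$, $P$ and $a$. As $L\le1$, this yields

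$$\begin{aligned}2T\big(f(x_{k+2})-f(x_k)\big)\le{}&P\langle g',d_k\rangle+a\langle g'',d_k\rangle+2T\langle g'',d_{k+1}\rangle\\&-\frac P{2L}\|g'-g\|^2-\frac P2\|g''-g'\|^2-\frac a2\|g''-g\|^2 .\end{aligned}$$

Define

$$E=2T(\Phi_{k+2}-\Phi_k)+\frac P2\Big(\frac1L-1\Big)\|g'-g\|^2 .$$

Since $\|g'-g\|\ge(1+m)\gamma\ge\gamma$ and $P/(4T)\ge1/3$, it suffices to prove $E\le0$.

Insert (2.9) into the inequality above and add $\frac{P\omega}2(\|g''\|^2-\|g\|^2)$ to both sides. We obtain

$$E\le P\langle g',d_k+g\rangle-\frac{Pa}2\big(\|g\|^2+\|g'\|^2\big)+\langle g'',ad_k-\chi g'\rangle-\frac a2\|g''-g\|^2 .$$

Maximizing the right-hand side over $g''$ gives

$$E\le P\langle g',d_k+g\rangle-\frac{Pa}2\big(\|g\|^2+\|g'\|^2\big)+\frac1{2a}\|a(d_k+g)-\chi g'\|^2-\frac a2\|g\|^2 .$$

In the coordinates (2.6), this reads $E\le\gamma^2(H_1+H_2)$, where

$$\begin{aligned}H_1&=(P-\chi)\langle\alpha,\beta\rangle-\frac{Pa}2\|\alpha\|^2-\Big(\frac{Pa}2-\frac{\chi^2}{2a}\Big)\|\beta\|^2,\\H_2&=Pm(t-1)-\frac{Pa}2(1+m^2)+\frac{(a(t-1)-\chi m)^2}{2a}-\frac a2 .\end{aligned}$$

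*(c) The part orthogonal to the step.* Maximization over $\alpha$ gives

$$H_1\le\frac{\|\beta\|^2}{2Pa}\big[(P-\chi)^2+P\chi^2-P^2a^2\big].$$

By (2.8), $0\le\chi\le P\omega\le4$. Thus

$$(P-\chi)^2+P\chi^2\le(P+\chi)^2\le P^2a^2,$$

and $H_1\le0$.

*(d) The part along the step.* Put $\xi=m-1$, $\xi_+=\max\{\xi,0\}$ and $A=T-t$. Since $m>0$ and $1+m\le t\le T$,

$$\xi\ge-1,\qquad A\ge0,\qquad \xi+A\le\omega\le1 . \tag{2.10}$$

Define $\psi$ by $a(t-1)-\chi m=a(1+\psi)$. As $t-1=a-A$, we have

$$H_2=-PmA-\frac{Pa}2\xi^2+a\Big(\psi+\frac{\psi^2}2\Big). \tag{2.11}$$

Because $T\lambda=2+\xi+\lambda A$, the recursion (2.3) can be written as

$$2T(1-\tau)=a\tau(\xi+\lambda A).$$

This gives the two identities

$$\chi=a\omega\big(1-\tau(\xi+\lambda A)\big),\qquad \tau m-1=\frac\tau{2T}(P\xi-a\lambda A).$$

Using them in turn, we find

$$\begin{aligned}\psi=\omega-A-\frac{\chi m}a&=-A+\omega m\tau\lambda A+\omega\xi(\tau m-1)\\&=W\tau\xi^2-A+\tau\lambda A(\omega+W\xi).\end{aligned}$$

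We have $W\tau\le1$, since $W\le2/3$ and $\tau\le P/T\le3/2$. By (2.3), $\omega\tau\lambda\le2\omega/a\le1$. Finally, $0\le\omega+W\xi\le\omega(1+\xi_+)$. Together with (2.10), these bounds give

$$-2\le-A\le\psi\le\xi^2+A\xi_+\le1 .$$

On $[-2,1]$ we have $\psi+\psi^2/2\le\frac32\max\{\psi,0\}$. Hence (2.11) yields

$$H_2\le-\frac a2(P-3)\xi^2-A\Big(Pm-\frac{3a}2\xi_+\Big)\le0,$$

because $P\ge3$, $a\le2$ and $\xi_+\le m$. Thus $E\le0$. □

We can now prove global convergence.

**Theorem 2.6.** *Assume (A1) and (A2), and let $\{x_k\}$ be generated by Algorithm 2.1.*

(i) *If $r\ge r_*$, then $f(x_k)-f_*\le20\,(f(x_l)-f_*)$ for all $k\ge l\ge2$. In particular, $\{x_k\}$ is bounded if $S$ is bounded.*

(ii) *If $r>r_*$, then $\sum_k\|g_k\|^2<\infty$ and $f(x_k)\to f_*$. If in addition $\{x_k\}$ is bounded, then $f(x_k)-f_*=O(1/k)$.*

(iii) *If $\eta=0$ and $r>L/3$, then $\{x_k\}$ converges to a point of $S$.*

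*Proof.* Normalize as in (2.2) and put

$$\delta=\frac{1-\eta^2}3\min\Big\{W,\frac1L-1\Big\}\ge0 .$$

Fix $l\ge2$ and let $k_0=l$. Set $k_{i+1}=k_i+1$ if Lemma 2.4 applies at the index $k_i$, and $k_{i+1}=k_i+2$ otherwise. Lemmas 2.3–2.5 give

$$\Phi_{k_{i+1}}\le\Phi_{k_i}-\delta\|g_{k_i}\|^2 . \tag{2.12}$$

Every $k\ge l$ equals $k_i$ or $k_i+1$ for some $i$. By Lemma 2.3 and (A2), for $k\ge2$ we have

$$\|d_k\|\le3\|g_k\|,\qquad \|g_{k+1}\|\le4\|g_k\| . \tag{2.13}$$

(i) Since $\langle g_k,d_k\rangle\le0$, Assumption (A2) gives $f(x_{k+1})\le f(x_k)+\frac12\|d_k\|^2$. By (2.5) and (2.13),

$$f(x_{k+1})-f_*\le10\,(f(x_k)-f_*)\qquad(k\ge2).$$

By (2.5) and (2.12), $f(x_{k_i})-f_*\le\Phi_l\le2(f(x_l)-f_*)$. These two estimates prove the inequality. If $S$ is bounded, then so is every sublevel set of the convex function $f$.

(ii) Now $\delta>0$. Taking $l=2$ and using (2.12) and (2.13), we get

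$$\sum_{k\ge2}\|g_k\|^2\le\frac{17\,\Phi_2}\delta .$$

Fix $x^*\in S$. By (2.13) and the Cauchy–Schwarz inequality, $\|x_k-x^*\|=O(\sqrt k)$. Square summability also gives $\liminf_k\sqrt k\,\|g_k\|=0$. Since

$$f(x_k)-f_*\le\|g_k\|\,\|x_k-x^*\|,$$

we have $\liminf_kf(x_k)=f_*$. Part (i) then implies $f(x_k)\to f_*$.

If $\|x_k-x^*\|\le D$ for all $k$, then $\Phi_k\le2D\|g_k\|$. By (2.12), the quantity $1/\Phi_{k_i}$ increases by at least $\delta/(4D^2)$ with each $i$. As $k_i\le2+2i$, part (i) gives the rate $O(1/k)$.

(iii) For $\eta=0$ and every $x^*\in S$, convexity gives $\langle d_k,x_k-x^*\rangle\le0$. Hence

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2+\|d_k\|^2 .$$

The last term is summable, so $\|x_k-x^*\|$ converges for every $x^*\in S$. The sequence is therefore bounded, and by (ii) it has an accumulation point in $S$. Taking this point as $x^*$ completes the proof. □

## 3. Convergence rate

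We use the local error bound of [18], required on a full neighbourhood of a solution. It allows nonisolated solutions.

**Assumption**

(A3) At the point $x^*\in S$, there are $c_1,R>0$ such that

$$c_1\operatorname{dist}(x,S)\le\|\nabla f(x)\| \tag{3.1}$$

whenever $\|x-x^*\|\le R$.

We keep the normalization (2.2) and the indices $k_i$ from the proof of Theorem 2.6. Decreasing $c_1$ if necessary, we assume $c_1\le1$.

**Lemma 3.1.** *Assume (A1), (A2) and $r>r_*$, and put $q=1-\delta c_1/2\in(0,1)$. Then*

$$\|d_{k_i}\|+\|d_{k_i+1}\|\le15\sqrt{2\Phi_{k_i}} .$$

*If (3.1) holds at $x=x_{k_i}$, then $\Phi_{k_{i+1}}\le q\,\Phi_{k_i}$.*

*Proof.* The first claim follows from (2.5) and (2.13). If (3.1) holds at $x_k$, then (2.5) and convexity give

$$\Phi_k\le2\|g_k\|\operatorname{dist}(x_k,S)\le\frac2{c_1}\|g_k\|^2 .$$

The second claim now follows from (2.12). □

**Theorem 3.2.** *Assume (A1), (A2) and $r>r_*$. Suppose that one of the following holds:*

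(a) *$\{x_k\}$ has an accumulation point $x^*$ at which (A3) is satisfied;*

(b) *for some $c_1,\varepsilon>0$, inequality (3.1) holds whenever $f(x)\le f_*+\varepsilon$.*

*Then $\{x_k\}$ converges R-linearly to a solution of (1.1).*

*Proof.* By Theorem 2.6, $\Phi_k\to0$. In case (a), choose the starting index $k_0=l\ge2$ so that

$$\|x_l-x^*\|+\frac{15\sqrt{2\Phi_l}}{1-\sqrt q}\le R .$$

Induction with Lemma 3.1 shows that, for every $i$,

$$\Phi_{k_i}\le q^i\Phi_l,\qquad \|x_{k_i}-x^*\|\le\|x_l-x^*\|+15\sqrt{2\Phi_l}\sum_{j=0}^{i-1}q^{j/2}\le R .$$

In case (b), choose $l$ so large that (3.1) holds at every $x_k$ with $k\ge l$. Then again $\Phi_{k_i}\le q^i\Phi_l$.

Since $k_i\le l+2i$, Lemma 3.1 gives $\|d_k\|=O(q^{k/4})$ in both cases. Thus $\{x_k\}$ has a limit $\bar x$, with $\|x_k-\bar x\|=O(q^{k/4})$. By Theorem 2.6, $\bar x\in S$. □

*Remark 3.3.* Suppose that (A3) holds at every solution. Then condition (a) is automatic if $\eta=0$ or if $S$ is bounded. Condition (b) holds for every convex quadratic with a minimizer, including the singular test problem of [18]. The threshold $r_*$ is less than half of the bound $(L+\sigma)(1+\eta)$ used there for the safeguarded method.

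## 4. Sharpness of the threshold

In this section we scale the problem so that $L=1$. The parameters $\eta\in[0,1)$ and $\theta_1>0$ are arbitrary. Put

$$t=\frac{1+\eta}r,\qquad b=\frac{1-\eta}{r+2/t}=\frac{1-\eta^2}{(3+\eta)r}.$$

A direct calculation gives

$$\frac{t-b}2=\frac{r_*}r . \tag{4.1}$$

Both examples alternate the longest admissible step with the shortest one. The first has the same four-point pattern as the cycle found in [3] for the unshifted method.

**Theorem 4.1.** *Let $0<r\le r_*$, and let $f$ be the Huber function, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise. There are a starting point and admissible perturbations for which Algorithm 2.1 enters a cycle of length four with $|g_k|=1$.*

*Proof.* Let $z=r_*/r\ge1$. Take $x_1=z+\theta_1$ and $e_1=0$. Then $x_2=z$, $\lambda_1=0$ and $\theta_2=1/r$.

By (4.1), the admissible step $d_2=-(1+\eta)\theta_2=-t$ leads to $x_3=-z-b$. Thus $g_3=-1$ and $\lambda_2=2/t$. The admissible step $d_3=(1-\eta)\theta_3=b$ leads to $x_4=-z$, with $\lambda_3=0$ and $\theta_4=1/r$. By symmetry, two more steps return to $x_6=z$ with $\theta_6=1/r$. □

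Table 1 shows exact iterates for this function with $\eta=0$ and $\theta_1=1$. For $r=2/5$, the objective increases from $x_2$ to $x_3$, and the next step repairs the increase as in Lemma 2.5.

Table 1: Iterates at and above the threshold.

| $r$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ | $x_7$ |
|---|---|---|---|---|---|---|---|
| $1/3$ | $2$ | $1$ | $-2$ | $-1$ | $2$ | $1$ | $-2$ |
| $2/5$ | $2$ | $1$ | $-3/2$ | $-2/3$ | $1/6$ | $1/21$ | $2/147$ |

At $r=r_*$, Theorem 2.6(i) still keeps the function values bounded. We now show that this fails for every smaller shift. The idea is to add a small, nearly orthogonal component to the gradient at each overshoot. As in other lower bound constructions for gradient methods, such as [8], the objective is a Moreau envelope.

We use the following standard fact [7, 10]. If $h:\mathbb R^n\to\mathbb R$ is convex, then

$$f(x)=\min_y\Big\{h(y)+\frac12\|x-y\|^2\Big\} \tag{4.2}$$

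is convex with a $1$-Lipschitz gradient, and $\nabla f(y+p)=p$ whenever $p\in\partial h(y)$.

**Theorem 4.2.** *Let $0<r<r_*$. For every sufficiently large $n$, there is a function on $\mathbb R^n$ that satisfies (A1) and (A2), has a unique minimizer and satisfies (3.1) everywhere, with the following property. For some starting point and admissible perturbations, $\|x_k\|$, $\|g_k\|$ and $f(x_k)$ all tend to infinity geometrically.*

*Proof.* By (4.1), we can fix $\rho>1$ so close to $1$ that

$$\varepsilon:=\frac{t+b}{1+\rho^2}-1-b>0 .$$

*(a) The gradients.* Let $\Pi$ be the cyclic shift of coordinates in $\mathbb R^n$, and put $M=-\rho\Pi$. Let $p_0$ be the unit vector in the direction $(1,\rho^{-1},\dots,\rho^{1-n})$, and put $p_j=M^jp_0$ for $j\in\mathbb Z$. Then $\|p_j\|=\rho^j$. Summing two geometric series gives

$$\langle p_0,\Pi^jp_0\rangle=\frac{\rho^{-j}+\rho^{j-n}}{1+\rho^{-n}}\qquad(0\le j\le n).$$

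Hence, for fixed $i,j\in\mathbb Z$,

$$\lim_{n\to\infty}\langle p_i,p_j\rangle=(-1)^{i+j}\rho^{2\min\{i,j\}} . \tag{4.3}$$

Define

$$b_n=\frac{1-\eta}{r+(1-\langle p_0,p_1\rangle)/t}.$$

Since $\langle p_0,p_1\rangle<0$, we have $0<b_n\le t$. By (4.3), $b_n\to b$.

For $s\in I:=[0,t+\theta_1]$ and $j\in\mathbb Z$, put

$$y(s)=(s-1-b_n)p_0-(t+b_n)\sum_{i<0}p_i,\qquad \ell_j(y)=\langle p_j,y\rangle-\frac\varepsilon2\rho^{2j}.$$

There is a constant $C$, independent of $n$ and $s\in I$, such that $\|y(s)\|\le C$.

*(b) The piece $\ell_0$ is active at $y(s)$.* We claim that, for all large $n$,

$$\ell_0(y(s))\ge\max\{\varepsilon/4,\ \ell_j(y(s))\}\qquad(j\in\mathbb Z,\ s\in I). \tag{4.4}$$

By (4.3) and dominated convergence, for each fixed $j$ and uniformly in $s\in I$,

$$\lim_{n\to\infty}\langle p_j,y(s)\rangle=\begin{cases}(-1)^j(s+\varepsilon),&j\ge0,\\[2pt] \rho^{2j}(s+\varepsilon),&j<0\text{ even},\\[2pt] -\rho^{2j}\Big(s-1-b+\dfrac{(t+b)\rho^2}{1+\rho^2}\Big),&j<0\text{ odd}.\end{cases}$$

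The last expression is at most $-\rho^{2j}(s+\varepsilon)$.

Thus $\ell_0(y(s))\to s+\varepsilon/2$. The limit of $\ell_j(y(s))$ is at most $s+\varepsilon-\varepsilon\rho^2/2$ for $j>0$, and at most $\rho^{-2}(s+\varepsilon/2)$ for $j<0$. Both bounds are strictly smaller than $s+\varepsilon/2$, uniformly on $I$. This proves (4.4) for any fixed finite set of indices $j$, once $n$ is large.

On the other hand,

$$\ell_j(y(s))\le C\rho^j-\frac\varepsilon2\rho^{2j}.$$

The right-hand side is at most $\varepsilon/4$ outside a finite set of indices that does not depend on $n$. This proves (4.4). Fix such an $n$.

*(c) The objective.* Put $\mu=\varepsilon/(2C^2)$ and

$$h(y)=\max\Big\{\frac\mu2\|y\|^2,\ \sup_{j\in\mathbb Z}\ell_j(y)\Big\}.$$

This function is convex, and it is finite because $\ell_j(y)\le\|y\|^2/(2\varepsilon)$. Define $f$ by (4.2). Then $f(0)=0$ and $f(x)\ge c_1\|x\|^2$, where $c_1=\mu/(2+2\mu)$. So $S=\{0\}$. Since $\|\nabla f(x)\|\|x\|\ge f(x)$, inequality (3.1) holds everywhere.

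By (4.4), $h(y(s))=\ell_0(y(s))$ for $s\in I$. Also $\ell_{j+1}(My)=\rho^2\ell_j(y)$, and hence $h(My)=\rho^2h(y)$. It follows that $\ell_j$ touches $h$ at $M^jy(s)$, so $p_j\in\partial h(M^jy(s))$. Put

$$z_j=M^jy(0)+p_j=-b_np_j-(t+b_n)\sum_{i<j}p_i .$$

Then

$$\nabla f(z_j+sp_j)=p_j\quad(s\in I),\qquad z_j-tp_j=z_{j+1}+b_np_{j+1}. \tag{4.5}$$

*(d) The trajectory.* Take $x_1=z_0+\theta_1p_0$ and $e_1=0$. Then $x_2=z_0$, $\lambda_1=0$ and $\theta_2=1/r$.

Suppose that $x_k=z_j$ and $\theta_k=1/r$. Take the admissible step $d_k=-(1+\eta)\theta_kg_k=-tp_j$. By (4.5),

$$x_{k+1}=z_{j+1}+b_np_{j+1},\qquad g_{k+1}=p_{j+1},\qquad \lambda_k=\frac{1-\langle p_0,p_1\rangle}t .$$

The admissible step $d_{k+1}=-(1-\eta)\theta_{k+1}g_{k+1}$ therefore equals $-b_np_{j+1}$. It gives $x_{k+2}=z_{j+1}$, $\lambda_{k+1}=0$ and $\theta_{k+2}=1/r$.

By induction, $\|g_{2j+1}\|=\|g_{2j+2}\|=\rho^j$ for all $j\ge0$. Finally, $\|x_k\|\ge\|g_k\|$ and $f(x_k)\ge\frac12\|g_k\|^2$. □

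*Remark 4.3.* For $\eta=0$, neither example uses any perturbation. In this case the improvement from $L/2$ to $L/3$ depends on the map being a gradient, so monotone operator arguments such as those of [15, 19] cannot give it.

To see this, replace $\nabla f$ by $F(x)=\zeta x$ on $\mathbb C\simeq\mathbb R^2$, where $|\zeta|^2=L\operatorname{Re}\zeta>0$. Like the gradients considered here, $F$ is $1/L$-cocoercive. We have $\lambda_k=\operatorname{Re}\zeta$ and

$$|1-\theta\zeta|^2=1+\theta(L\theta-2)\operatorname{Re}\zeta .$$

For every $r<L/2$, the iteration therefore diverges from each nonzero point once $\operatorname{Re}\zeta$ is small enough.

## 5. Conclusion

On the class of convex functions with an $L$-Lipschitz gradient and a minimizer, the perturbed spectral gradient method always converges in value without line search or projection if and only if

$$r>\frac{(1+\eta)^2}{3+\eta}\,L .$$

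Its function values are always bounded, in every dimension, if and only if the non-strict inequality holds. Above the threshold, an error bound as in Theorem 3.2 gives R-linear convergence, including to singular solutions.

For $\eta>0$, we have proved convergence of the iterates themselves only under an error bound. Choosing a safe shift also requires an upper bound on $L$, which the safeguarded iteration of [18] and adaptive methods such as [9, 20] do not need for global convergence. Finally, the dimension in Theorem 4.2 depends on the parameters. It would be interesting to know whether one fixed dimension allows unbounded iterates for every $r<r_*$.
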